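# Surplus Components in the Bayesian Repulsive Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many components a repulsive prior removes from a Bayesian Gaussian mixture when the mixing distribution is continuous. Consider univariate location mixtures whose mixing density is of beta type on an interval. Let $k_n\sim\log n/(2\log\log n)$ be the least number of components that approximate the true density with $\chi^2$-error $1/n$. We prove that the posterior number of components is $k_n+(\theta+o(1))\log\log n$ for an explicit constant $\theta$, and that the surplus over $k_n$ has Poisson large deviations. This appears to be new even for independent centers. Of the two repulsive functions of Xie and Xu, the minimum leaves $\theta$ unchanged, whatever its strength. The product multiplies $\theta$ by an explicit factor, which can exceed one.

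## 1 Introduction

Repulsive priors are used in Bayesian mixture models to avoid redundant components (Petralia et al., 2012; Beraha et al., 2025). If the data come from a finite mixture, every component beyond the true number is redundant. If the mixing distribution is continuous, there is no true number, but a sample of size $n$ still calls for some minimal number $k_n$. We ask how many components the posterior uses beyond $k_n$, and how many of those repulsion removes.

Most of the theory for mixtures of finite mixtures (Nobile, 1994; Miller and Harrison, 2018) concerns a finite truth. In that case the number of components $K$ is estimated consistently (Guha et al., 2021), and Ohn and Lin (2023) allow the true number to grow. Fúquene et al. (2019) and Song et al. (2025) quantify the effect of non-local and determinantal priors. Ascolani (2026) finds the logarithmic growth of the number of Dirichlet process clusters, again for a finite truth.

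Less is known for a continuous mixing distribution. Cai et al. (2021) show that the posterior of $K$ diverges. Xie and Xu (2020) introduce the repulsive Gaussian mixture (RGM) model, with a minimum and a product form of repulsion. They bound the posterior tail of $K$ and deduce $K=o(n)$, and their contraction argument also gives a power of $\log n$. Their tail bound decreases with the strength of either repulsion, and Cremaschi et al. (2023) obtain a similar result for Coulomb priors. Comparing upper bounds does not, however, compare posteriors. In approximation theory, Ma et al. (2024) show that the worst-case order of $k_n$ is $\log n/\log\log n$. We know of no published result that gives even the leading constant for the posterior of $K$.

We obtain the first two terms. With $\ell_n=\log\log n$, our main result is
$$\log \mathbb E\big[z^{K-k_n}\mid y_1,\dots,y_n\big]=\theta(z-1)\ell_n+O_{\mathbb P_0}(\log \ell_n),\qquad z>0 .$$
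It has three consequences. First, $K/k_n\to1$ with or without repulsion. Second, the minimum repulsion changes neither the surplus $\theta\ell_n$ nor its tail exponents. Third, the product repulsion changes $\theta$, and it can do so in either direction.

Section 2 describes the model. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Bayesian Repulsive Mixture Model

Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density with $\sigma$ known, and write $f_F=\phi_\sigma*F$. The data $y_1,\dots,y_n$ are i.i.d. from $f_0=f_{F_0}$, with law $\mathbb P_0$. The prior on $F=\sum_{k\le K}w_k\delta_{\mu_k}$ is
$$K\sim p_K,\qquad w\mid K\sim\mathrm{Dir}(\beta,\dots,\beta),\qquad p(\mu\mid K)=\frac{h_K(\mu)}{Z_K}\prod_{k=1}^Kp_\mu(\mu_k),$$
where $\beta>0$, and $w$ and $\mu$ are independent given $K$. Fix $g_0>0$ and put $g(x)=x/(g_0+x)$. The models $\mathrm{RGM}_0$, $\mathrm{RGM}_1$ and $\mathrm{RGM}_2$ have, respectively,
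$$h_K=1,\qquad h_K=\min_{k<l}g(|\mu_k-\mu_l|),\qquad h_K=\prod_{k<l}g(|\mu_k-\mu_l|)^{1/K},$$
with $h_1=1$. Xie and Xu prove that $-\log Z_K=O(K)$. We need $Z_K$ up to a bounded factor.

**Theorem 1.** *Let $p_\mu$ be bounded, positive and continuous. Then $Z_K\asymp K^{-2}$ under $\mathrm{RGM}_1$, and $Z_K\asymp e^{-\mathfrak fK}$ under $\mathrm{RGM}_2$, where*
$$\mathfrak f=\min_\pi\Big\{\mathrm{KL}(\pi\,\|\,p_\mu)-\tfrac12\iint\log g(|x-x'|)\,\pi(dx)\pi(dx')\Big\}.$$

The second assertion is a variant of the log-gas estimate of Delgadino and Gvalani (2025). We prove it by Nelson's truncation argument.

## 3 Theoretical Properties of the Posterior Distribution

### 3.1 Preliminaries and Notations

After an affine change of variables, the support of $F_0$ is $I=[-2,2]$. Let $\omega(dx)=dx/(\pi\sqrt{4-x^2})$ be the arcsine law on $I$. We impose one condition on the truth and two on the prior.

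- **A1.** $dF_0=\rho\,d\omega$ with $\rho(x)=\rho_*(x)(2-x)^{\kappa_+}(2+x)^{\kappa_-}$, where $\kappa_\pm\ge0$ and $\rho_*$ is positive and real analytic on $I$.
- **B1.** $p_\mu$ is bounded, positive and continuously differentiable on $\mathbb R$.
- **B2.** For some $\lambda>0$, either (a) $p_K(K)\propto Z_K\lambda^K/K!$ or (b) $p_K(K)\propto\lambda^K/K!$, for $K\geq1$.

**Example.** Condition A1 covers uniform laws, normal laws truncated to an interval, and beta laws with both parameters at least $1/2$. Condition B1 covers Gaussian $p_\mu$. Xie and Xu use B2(a) in their shrinkage theorem and B2(b) in most of their experiments.

Define the *oracle number of components*
$$k_n=\min\{k:\ \chi^2(f_F\|f_0)\le1/n\text{ for some }F\text{ with }k\text{ atoms, all in }I\}.$$
Set $U=0$ for $\mathrm{RGM}_0$ and $\mathrm{RGM}_1$. For $\mathrm{RGM}_2$ set
$$U(x)=\int\log g(|x-x'|)\,\omega(dx')-\frac12\iint\log g(|x'-x''|)\,\omega(dx')\omega(dx'')+\mathfrak f\,\mathbb I\{\text{B2(b) holds}\}.$$
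The *surplus constant* is
$$\theta=\lambda c_\beta\int_I\rho(x)^\beta p_\mu(x)e^{U(x)}\,dx,\qquad c_\beta=\frac{\beta^\beta e^{-\beta}}{\Gamma(\beta)}.\tag{3.1}$$

We write $\tilde\Pi_\lambda$ for the unnormalized prior obtained by replacing $\propto$ with equality in B2. The set of finitely supported distributions on $[-X,X]$ is $\mathcal M_X$. Constants $c,C$ may change from line to line. They are uniform for $\lambda$ in compact subsets of $(0,\infty)$.

### 3.2 The Moments Identified by the Data

Let $T_0=1$ and $T_j(z+1/z)=z^j+z^{-j}$ be the monic Chebyshev polynomials, and put $\eta_j(F)=\int T_j\,d(F-F_0)$. In $L^2(1/f_0)$, expand
$$\Psi(x):=\phi_\sigma(\cdot-x)=\sum_{i\ge0}\psi_iT_i(x).$$
The $\psi_i$ are linearly independent because Gaussian convolution is injective. Gram–Schmidt gives orthonormal $e_j$ with $\psi_i=\sum_{j\le i}s_jB_{ji}e_j$, where $s_j>0$ and $B_{jj}=1$. For compactly supported $F$,
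$$f_F-f_0=\sum_{j\ge0}s_jv_j(F)e_j,\qquad v_j=\eta_j+\sum_{i>j}B_{ji}\eta_i.\tag{3.2}$$
The first lemma shows that the coordinates $v_j$ are asymptotically Chebyshev moments, and that their precisions are well separated.

**Lemma 1.** *Assume A1.*

*(i) $s_{j+1}/s_j\to0$, and $\log s_j=-\frac12\log j!-j\log\sigma+O(\sqrt j)$.*

*(ii) For every $R>1$, $\sup_{i>j}R^{i-j}|B_{ji}|$ is finite and tends to $0$ as $j\to\infty$.*

The number of identified moments is therefore $L=\max\{j:ns_j^2\ge1\}\sim\log n/\log\log n$.

**Lemma 2.** *Under A1, $L/2\le k_n\le(L+3)/2$ for large $n$.*

### 3.3 The Prior Density of the Moments

For $q>1$, put $\|v\|_d=\sum_{j=1}^dq^{d-j}|v_j|$.

**Proposition 1.** *Assume A1, B1 and B2. There are $q>1$, $\delta>0$ and positive numbers $\Xi_d\asymp\Xi_{d+1}$, none depending on $\lambda$, with the following property. Fix $X\ge4$, and let $d$ be large. The image of $\tilde\Pi_\lambda|_{\mathcal M_X}$ under $F\mapsto(v_1,\dots,v_d)$ has, on $\{\|v\|_d\le\delta\}$, a density that is at most*
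$$(\log d)^{C}\,\Xi_d\,\lambda^{d/2}d^{\theta}.$$
*For odd $d$, the density is also at least $(\log d)^{-C}\,\Xi_d\,\lambda^{d/2}d^\theta$.*

The factor $d^\theta$ arises as follows. Fixing $2N-1$ moments fixes an $N\times N$ Jacobi matrix, whose spectral measure is the Gauss quadrature rule. A measure with the same moments and $m$ further atoms is obtained by attaching $m$ sites to the last row, with positions $t_j$ and couplings $u_j$. The prior weight of these pairs is close to that of a Poisson process with intensity $\lambda c_\beta\rho^\beta p_\mu e^U\,dt\,du/u$ on $I\times(1/N,1)$. This intensity has mass $\theta\log N$.

The change of variables comes from random matrix theory (Dumitriu and Edelman, 2002; Gamboa and Rouault, 2010). For the use of moments and quadrature in mixture estimation, see Wu and Yang (2020).

### 3.4 Shrinkage Effect on the Posterior of $K$

**Theorem 2.** *Assume A1, B1 and B2. Under each of the three models, uniformly for $z$ in compact subsets of $(0,\infty)$,*
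$$\log\mathbb E\big[z^{K-k_n}\mid y_1,\dots,y_n\big]=\theta(z-1)\ell_n+O_{\mathbb P_0}(\log\ell_n).$$

**Corollary 1.** *For every sequence $M_n\to\infty$,*
$$\Pi\big(|K-k_n-\theta\ell_n|>M_n\sqrt{\ell_n\log\ell_n}\ \big|\ y_1,\dots,y_n\big)\to0$$
*in $\mathbb P_0$-probability. For every $x>\theta$,*
$$\Pi(K\ge k_n+x\ell_n\mid y_1,\dots,y_n)=(\log n)^{-\{x\log(x/\theta)-x+\theta\}+o_{\mathbb P_0}(1)}.$$
*The same formula holds for the event $K\le k_n+x\ell_n$ when $0<x<\theta$.*

Write $\theta_r$ for the surplus constant of $\mathrm{RGM}_r$. By Corollary 1, repulsion removes $(\theta_0-\theta_r+o(1))\log\log n$ components.

**Corollary 2.** *(i) $\theta_1=\theta_0$ for every $g_0$.*

*(ii) Under B2(a), $\sqrt{g_0}/(g_0+4)\le\theta_2/\theta_0\le\sqrt{g_0+4}/g_0$.*

*(iii) Under B2(b) with $p_\mu=\mathrm N(0,\tau^2)$,*
$$\frac{\theta_2}{\theta_0}\ge\frac{g_0}{(g_0+4)\sqrt\tau}.$$
*In particular, repulsion increases the posterior number of components if $\tau<g_0^2/(g_0+4)^2$. If $g_0\ge3$ and $\tau$ is large enough, then $\theta_2<\theta_0$.*

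**Remark 1.** For uniform $F_0$ and $\beta=1$, we have $\theta_0=\frac{\lambda\pi}{4e}\int_I\sqrt{4-x^2}\,p_\mu(x)\,dx$.

**Remark 2.** Part (i) has a simple explanation. Matching $2N-1$ moments forces a gap of order at most $N^{-2}$ near the ends of $I$. Typical surplus components create no gap of smaller order, so the minimum does not penalize them. Parts (ii) and (iii) show that the choice in B2 matters. As $g_0\to\infty$, the constant $\theta_2$ tends to zero under (a), but it stays bounded away from zero under (b) with Gaussian $p_\mu$.

## 4 Conclusion

In this setting the posterior is parsimonious to first order without any repulsion. Repulsion acts on a surplus of order $\log\log n$, and (3.1) gives the size and sign of its effect. The results cover one dimension, known variance, fixed hyperparameters and mixing densities satisfying A1. They suggest a central limit theorem with variance $\theta\ell_n$, but the error term in Theorem 2 is too large to prove one.

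# Supplementary Material

## A Supporting Results

Write $\Delta(x)=\prod_{k<l}(x_l-x_k)$.

**Jacobi coordinates** (Dumitriu and Edelman, 2002). A distribution with $K$ atoms is the spectral measure at $\mathbf e_1$ of a unique symmetric tridiagonal $K\times K$ matrix $J$, with diagonal entries $b_k$ and off-diagonal entries $a_k>0$. With the atoms ordered,
$$\frac{d\mu\,dw}{\prod_kw_k}=\prod_{k\le K}db_k\prod_{k<K}\frac{d(a_k^2)}{a_k^2},\qquad\Delta(\mu)^2\prod_kw_k=\prod_{k<K}a_k^{2(K-k)}.\tag{A.1}$$
List the coefficients as $b_1,a_1^2,b_2,a_2^2,\dots$. The $j$th moment depends only on the first $j$ of them. It is affine in the $j$th, with slope $\prod_{k<j/2}a_k^2$. If $J_j$ is the leading $j\times j$ block, then $P_j(x)=\det(x-J_j)$ and $\hat P_j=P_j/(a_1\cdots a_j)$ are the monic and orthonormal polynomials. A superscript $0$ refers to $F_0$.

**Orthogonal polynomials of $F_0$.** Extend $\rho_*$ continuously by constants outside $I$, and put
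$$x_\pm=\pm2+\mathrm iN^{-2},\qquad\rho_N(x)=\rho_*(x)\prod_\pm|x-x_\pm|^{\kappa_\pm}.$$
Under A1, uniformly for $x=2\cos\vartheta\in I$,
$$|a_j^0-1|+|b_j^0|\le Cj^{-2},\tag{A.2}$$
$$\rho^{1/2}\hat P_j^0=\sqrt2\cos(j\vartheta+\chi_0(\vartheta))+O\big((j\sin\vartheta)^{-1}\big)\quad\text{if }j\sin\vartheta\ge1,\tag{A.3}$$
$$\max_{j\le N}\rho_N(\hat P_j^0)^2\le C,\qquad\rho_N\sum_{j<N}(\hat P_j^0)^2\asymp N.\tag{A.4}$$
The phase $\chi_0$ does not depend on $j$. Estimate (A.2) is Theorem 1.10 of Kuijlaars et al. (2004). Estimate (A.3) follows from their Theorems 1.6, 1.12 and 1.13 and the large-argument expansion of Bessel functions. For (A.4), see Badkov (1974) and Nevai (1979).

**Likelihood ratios** (Zhang, 2009; Saha and Guntuboyina, 2020, Theorem 2.1). Let
$$\mathcal L_n(F)=\prod_i\frac{f_F(y_i)}{f_0(y_i)},\qquad\mathcal H_n=\{F:\|\sqrt{f_F}-\sqrt{f_0}\|_2\le(\log n)^2/\sqrt n\}.$$
With probability tending to one,
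$$\sup_{F\notin\mathcal H_n}\mathcal L_n(F)\le e^{-(\log n)^3}.\tag{A.5}$$

**Random matrices** (Itzykson and Zuber, 1980; Meckes, 2019). For Haar distributed $\mathbf U\in U(d)$, the Harish-Chandra–Itzykson–Zuber formula is
$$\det(e^{x_ky_l})=c_d\,\Delta(x)\Delta(y)\,\mathbb E\exp\operatorname{tr}\big(\mathrm{diag}(x)\,\mathbf U\,\mathrm{diag}(y)\,\mathbf U^*\big).$$
An $A$-Lipschitz function on $U(d)$ or $SO(d)$, in Hilbert–Schmidt norm, is sub-Gaussian with variance parameter $CA^2/d$.

Let $\mathbb Q_j\propto\Delta^2\omega^{\otimes j}$. This is the law of the $j$ double eigenvalues of $\mathbf O+\mathbf O^{\mathrm T}$ for Haar $\mathbf O\in SO(2j)$. Under $\mathbb Q_j$, the polynomial $\pi_x(t)=\prod_k(t-x_k)$ satisfies Heine's formula and the corresponding second moment bound:
$$\mathbb E\,\pi_x(t)=T_j(t),\qquad\mathbb E|\pi_x(t)|^2\le2\sum_{i\le j}|T_i(t)|^2.\tag{A.6}$$

**Boole's identity.** For a finitely supported probability measure $\pi$, the set $\{t:|\int(t-x)^{-1}\pi(dx)|>1/\epsilon\}$ has length $2\epsilon$.

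## B Proof of Theorem 1

For $K$ independent draws from $p_\mu$, a union bound shows that the smallest gap exceeds $c/K^2$ with probability at least $1/2$. Conversely, $p_\mu$ dominates a multiple of the uniform density on $I$. So a $\mathrm{Bin}(K,c)$ number $K'$ of the draws may be taken uniform on $I$. When $K'\ge2$, their smallest gap has mean $4/(K'^2-1)$. Since $g(x)\asymp\min(1,x)$, this proves the claim for $\mathrm{RGM}_1$.

For $\mathrm{RGM}_2$, write
$$\kappa(x)=-\log g(|x|)=\int_0^\infty e^{-s|x|}(1-e^{-g_0s})\,\frac{ds}s.$$
The functional defining $\mathfrak f$ is lower semicontinuous with compact level sets, so it has a minimizer $\pi$. The first-order condition gives $\pi=p_\mu e^{-\kappa*\pi}/z_0$ for a constant $z_0$. Hence $\pi$ and $\kappa*\pi$ are bounded, and $\mathfrak f=-\log z_0-\frac12\iint\kappa\,d\pi\,d\pi$. Changing measure gives
$$Z_K\asymp e^{-\mathfrak fK}\,\mathbb E_\pi e^{\mathcal U},\qquad\mathcal U=-\frac1K\sum_{k<l}\bar\kappa(\mu_k,\mu_l),$$
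where $\bar\kappa$ is $\kappa$ centered in both variables under $\pi$. Jensen's inequality gives $\mathbb Ee^{\mathcal U}\ge1$.

Split the integral defining $\kappa$ at $s=S\ge1$. The centered lower part is positive definite, with diagonal at most $\log S+C$. It therefore contributes at most $\frac12\log S+C$ to $\mathcal U$. The upper part has squared $L^2(\mathbb R)$-norm at most $C/S$, so its contribution has second moment at most $C/S$. Chebyshev's inequality gives $\mathbb P(\mathcal U>t)\le Ce^{-2t}$, and thus $\mathbb Ee^{\mathcal U}\le C$. ∎

## C Proof of Lemma 1

**Step 1: a matrix integral.** For $x,x'\in\mathbb R^d$, put
$$\mathcal D(x,x')=\frac{\det\big(\langle\Psi(x_k),\Psi(x'_l)\rangle\big)}{\Delta(x)\Delta(x')}.$$
We write the formulas of Steps 1 and 2 for $\sigma=1$. The general case follows by dividing $x,x',y$ by $\sigma$.

Let $\Lambda=\log(f_0/\phi_1)$. Its first two derivatives are the conditional mean and variance of the center given $y$. They are bounded, and $\Lambda'$ has opposite limits at $\pm\infty$.

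Let $\mathbf H$ be Hermitian with density proportional to $e^{-\operatorname{tr}\mathbf H^2/2}$. Put $\mathbf X=\mathrm{diag}(x)$ and $\mathbf X'=\mathbf U\,\mathrm{diag}(x')\mathbf U^*$. Andréief's identity, the Harish-Chandra–Itzykson–Zuber formula and a Gaussian shift give
$$\mathcal D=c_de^{-\sum(x_k^2+x_k'^2)/2}\,\mathbb Ee^{\operatorname{tr}(\mathbf X+\mathbf X')\mathbf H-\operatorname{tr}\Lambda(\mathbf H)}=c_d\,\mathbb E\big[e^{\operatorname{tr}\mathbf X\mathbf X'}\Phi(\mathbf X+\mathbf X')\big],\tag{C.1}$$
where $\Phi(\mathbf A)=\mathbb Ee^{-\operatorname{tr}\Lambda(\mathbf H+\mathbf A)}$.

We claim that $\|\nabla\log\Phi(\mathbf A)\|_{\rm op}\to0$ as $d\to\infty$, uniformly for bounded $\|\mathbf A\|_{\rm op}$. This gradient is the mean of $-\Lambda'(\mathbf H+\mathbf A)$ under the law tilted by $e^{-\operatorname{tr}\Lambda(\mathbf H+\mathbf A)}$. Run the stationary Langevin diffusions of the tilted and untilted laws with the same noise. Their difference $\mathbf D$ solves
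$$\dot{\mathbf D}=-\mathbf D-\Lambda'(\mathbf H+\mathbf A).$$
Letting time tend to infinity couples the two laws at operator distance at most $\|\Lambda'\|_\infty$. Comparing resolvents, the mean spectral measure of $(\mathbf H+\mathbf A)/\sqrt d$ at a unit vector tends to the semicircle law, uniformly in the vector. The functions $\Lambda'(\sqrt d\,\cdot)$ are bounded and converge, uniformly away from $0$, to a multiple of the sign function. This proves the claim.

**Step 2: $\mathcal D$ is nearly constant.** Let the entries of $x,x'$ be bounded, with averages $\bar x,\bar x'$. The logarithm of the last integrand in (C.1) is $C\sqrt d$-Lipschitz in $\mathbf U$. By concentration, the normalized integrand is bounded in $L^2$. Under Haar measure, $\mathbf X'_{kk}$ has mean $\bar x'$ and variance $O(1/d)$. Differentiating (C.1) therefore gives $\partial_{x_k}\log\mathcal D=\bar x'+o(1)$. By symmetry, all partial derivatives of $\log\mathcal D-d\,\bar x\bar x'$ are uniformly $o(1)$.

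Now take $d=j+1$, and evaluate $\mathcal D$ at $((x,t),(x',t'))$ with $x,x'\sim\mathbb Q_j$ independent and $t,t'$ real. The function $\log\mathcal D-d\,\bar x\bar x'$ is $o(\sqrt d)$-Lipschitz. By the Hoffman–Wielandt inequality and concentration on $SO(2j)$, it is sub-Gaussian with parameter $o(1)$. Also, $d\,\bar x\bar x'\to0$ in probability, and it is dominated by the sub-Gaussian variable $C(1+|\sum x_k|)$. So there are constants $\bar{\mathcal D}_j$ such that
$$\mathcal D((x,t),(x',t'))/\bar{\mathcal D}_j\to1\quad\text{in }L^2.\tag{C.2}$$
By the first expression in (C.1), bounded imaginary parts in $t,t'$ increase $|\mathcal D|$ by at most a constant factor. Vitali's theorem makes (C.2) locally uniform on $\mathbb C^2$.

**Step 3: extracting coefficients.** Let $\psi_i^\perp$ be the component of $\psi_i$ orthogonal to $\psi_0,\dots,\psi_{j-1}$. The integral
$$\int\Delta(x)\,\Psi(x_1)\wedge\dots\wedge\Psi(x_j)\,d\omega^{\otimes j}$$
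is a positive multiple of $\psi_0\wedge\dots\wedge\psi_{j-1}$. Hence, for some $c_j'>0$,
$$c_j'\sum_{i,i'\ge j}\langle\psi_i^\perp,\psi_{i'}^\perp\rangle T_i(t)T_{i'}(t')=\mathbb E\big[\pi_x(t)\pi_{x'}(t')\mathcal D/\bar{\mathcal D}_j\big].$$
Take $t=z+1/z$ and $t'=z'+1/z'$ with $|z|=|z'|=R$. By (A.6) and (C.2), the right side is $T_j(t)T_j(t')+o(R^{2j})$. Cauchy's estimate gives, uniformly in $i,i'\ge j$,
$$c_j'\langle\psi_i^\perp,\psi_{i'}^\perp\rangle=\mathbb I\{i=i'=j\}+o(R^{2j-i-i'}).$$
Since $\langle\psi_j^\perp,\psi_i^\perp\rangle=s_j^2B_{ji}$ and $\|\psi_{j+1}^\perp\|\ge s_{j+1}$, both limits in the lemma follow.

**Step 4: the size of $s_j$.** For complex $x$, we have $\|\Psi(x)\|^2\le\exp(|x|^2/\sigma^2+C|x|+C)$. Cauchy's estimate on $|z|=\sigma\sqrt j$ gives
$$s_j\le\|\psi_j\|\le\sigma^{-j}j!^{-1/2}e^{C\sqrt j}.$$
This also proves the finiteness in (ii).

For the lower bound, let $\tilde T_j(y)=\mathbb ET_j(y+\mathrm i\sigma Z)$ with $Z\sim\mathrm N(0,1)$. Then $\tilde T_j*\phi_\sigma=T_j$, so $\int\tilde T_j\psi_i=\delta_{ij}$ and $s_j\|\tilde T_j\|_{L^2(f_0)}\ge1$. On $I$ we have $|T_j^{(j-l)}|/(j-l)!\le\binom jl4^l$. The Hermite expansion now gives
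$$\|\tilde T_j\|^2_{L^2(f_0)}=\int\sum_k\frac{\sigma^{2k}(T_j^{(k)})^2}{k!}\,dF_0\le\sigma^{2j}j!\sum_l\frac{(16j/\sigma^2)^l}{l!^2}\le\sigma^{2j}j!\,e^{C\sqrt j}.\tag{C.3}$$
This completes the proof. ∎

## D Proofs for the Prior Density

Let $d$ be large, $N=\lfloor d/2\rfloor+1$ and $\ell=\log N$. If $F$ has $K=N+m$ atoms, diagonalize the lower $m\times m$ block of its Jacobi matrix:
$$J\simeq\begin{pmatrix}J_N&\mathbf e_N\mathbf u^{\mathrm T}\\ \mathbf u\,\mathbf e_N^{\mathrm T}&\mathrm{diag}(t)\end{pmatrix},\qquad\mathbf u=(\sqrt{u_1},\dots,\sqrt{u_m})^{\mathrm T}.$$
The *head* $\zeta\in\mathbb R^d$ is the vector of the first $d$ Jacobi coefficients of $F$, minus those of $F_0$. The *tail* consists of the pairs $(t_j,u_j)$, together with $b_N$ when $d$ is even. A tail is *admissible* if $|t_j|\le X$, $\sum u_j\le X^2$ and, for even $d$, $|b_N|\le X$. The *empty tail* has $m=0$ and, for even $d$, $b_N=0$.

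Apply (A.1) to $J$ and to its lower block. With the pairs unordered, the prior becomes
$$d\tilde\Pi_\lambda=W\prod_{k\le N}db_k\prod_{k<N}\frac{d(a_k^2)}{a_k^2}\cdot\frac1{m!}\prod_{j\le m}\frac{dt_j\,du_j}{u_j}.\tag{D.1}$$
Let $\bar h_K=h_K$ under B2(a) and $\bar h_K=h_K/Z_K$ under B2(b). By Stirling's formula, the weight is
$$W=\frac{\lambda^K\Gamma(K\beta)}{\Gamma(\beta)^K}\bar h_K\prod_kw_k^\beta p_\mu(\mu_k)\asymp K^{-1/2}\bar h_K\prod_k\lambda c_\beta p_\mu(\mu_k)(Kw_k)^\beta.\tag{D.2}$$
Below, $q$ is large and $\delta_0$ is small. Both depend only on $F_0$.

### Preliminary lemmas

**Lemma D.1.** *There is $\delta>0$ such that the following hold for each $X\ge4$ and all large $d$.*

*(i) If $F\in\mathcal M_X$ and $\|v(F)\|_d\le\delta$, then $K\ge N$, $\|\zeta\|_d\le\delta_0$, and the tail is admissible. Moreover $\|\eta\|_d\le1$, and $|v_j|\le CX^{j-d}$ for $j>d$.*

*(ii) Given an admissible tail and $\|v\|_d\le\delta$, exactly one head with $\|\zeta\|_d\le\delta_0$ produces $v$. Also $|\det\partial v/\partial\zeta|\asymp\prod_{j\le d}\prod_{k<j/2}(a_k^0)^2$.*

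*(iii) At fixed $v$, deleting pairs of total coupling $\bar u$ changes this head by at most $C\bar u$ in $\|\cdot\|_d$.*

*Proof.* Let $B=(B_{ji})_{1\le j<i\le d}$. By Lemma 1, its weighted column sums $\sum_{j<i}q^{i-j}|B_{ji}|$ tend to zero as $i\to\infty$. Splitting off a fixed triangular block shows that $1+B$ and its inverse are bounded in $\|\cdot\|_d$, uniformly in $d$. Lemma 1 then gives, for every $R$,
$$\tilde v:=(1+B)^{-1}(v_j)_{j\le d}=(\eta_j)_{j\le d}+\sum_{i>d}\eta_i\mathbf b_i,\qquad\sup_{i>d}R^{i-d}\|\mathbf b_i\|_d\to0.\tag{D.3}$$
Let $d'\in\{d-1,d\}$ be even. On $[-X,X]$ we have $|T_i|\le2X^{i-d'}(T_{d'}+3)$ for $i>d$. So on $\mathcal M_X$,
$$|\eta_i|\le CX^{i-d}(1+\|\eta\|_d)\quad(i>d),\qquad\|\tilde v-\eta\|_d=o(1)(1+\|\eta\|_d).\tag{D.4}$$

We next bound derivatives, for $\|\zeta\|_d\le\delta_0$ and an admissible tail. Put $\mathcal G=(x-J)^{-1}$ with $x=z+1/z$. Then $\int T_i\,dF$ is the coefficient of $z^{-i}$ in $(z-1/z)\mathcal G_{11}$. Choose $|z|=R$ so large that $x$ has distance at least $1$ from $I\cup[-\|J\|,\|J\|]$.

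By (A.2), $J_{N-1}$ is within bounded trace norm of the *free* matrix, which has $a_k=1$ and $b_k=0$. Therefore $|\hat P_k(x)|\asymp R^k$ for $k<N$. We use the identities
$$\mathcal G_{1k}=\frac{\mathcal G_{kk}}{\hat P_{k-1}},\qquad\frac{\partial\mathcal G_{11}}{\partial b_k}=\mathcal G_{1k}^2,\qquad\frac{\partial\mathcal G_{11}}{\partial(a_k^2)}=\frac{\mathcal G_{1k}\mathcal G_{1,k+1}}{a_k}.$$
For the empty tail they give $|\partial\eta_i/\partial\zeta_j|\le C_0R_0^{i-j}$, with $C_0,R_0$ independent of $X$ and $q$.

For a general tail, the Schur complement formula gives
$$\mathcal G_{11}-\mathcal G_{11}^{\emptyset}=(\mathcal G_{NN}-\mathcal G_{NN}^{\emptyset})/\hat P_{N-1}^2,$$
where $\emptyset$ denotes the empty tail. The derivatives of this expression in $\zeta_j$ and $u_l$ are $O(R^{-d})$, with $R$ depending on $X$. The first $d$ moments do not depend on the tail. Hence
$$\Big|\frac{\partial\eta_i}{\partial\zeta_j}\Big|\le C_0R_0^{i-j}+CR^{i-d}\,\mathbb I\{i>d\},\qquad\Big|\frac{\partial\eta_i}{\partial u_l}\Big|\le CR^{i-d}\,\mathbb I\{i>d\}.\tag{D.5}$$

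The matrix $(\partial\eta_i/\partial\zeta_j)_{i,j\le d}$ is triangular, with diagonal entries $\prod_{k<j/2}a_k^2\asymp1$. Its off-diagonal part has norm $O(1/q)$ in $\|\cdot\|_d$. By (D.3) and (D.5), it differs from $\partial\tilde v/\partial\zeta$ by a sum of rank-one matrices whose norms add up to $o(1)$.

Thus both $\zeta\mapsto\eta$ and $\zeta\mapsto\tilde v$ are small Lipschitz perturbations of one invertible diagonal map. Their values at $0$ are $0$ and $o(1)$, the latter by (D.4) with a larger $X$. The contraction principle gives existence and uniqueness in (ii). Together with the second bound in (D.5), it gives (iii).

The rank-one terms change the determinant by a factor $1+o(1)$. Also $\det(1+B)=1$ and $\sum_j(d-j)|\zeta_j|\le C$. This proves the determinant estimate.

For (i), (D.4) gives $\|\eta\|_d\le C\delta+o(1)$. For small $\delta$, some head in the $\delta_0$-ball therefore has the same first $d$ moments as $F$. Their $N\times N$ Hankel matrix is positive definite, so $K\ge N$, and this head is the head of $F$. Admissibility follows from $\|J\|\le X$. The bound on $v_j$ follows from (D.4) and Lemma 1. ∎

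From now on, $\|v\|_d\le\delta$, the tail is admissible, and the head is the one given by Lemma D.1(ii). Put
$$\mathcal K_j=\sum_{i<j}\hat P_i^2,\qquad\mathsf R_j=P_j/P_{j-1},\qquad\chi(x)=(1+N^2|4-x^2|)^{-3/4}.$$
Let $\nu_i$ be the zeros of $P_{N-1}$.

**Lemma D.2.** *(i) On $I$, we have $\rho_N\hat P_j^2\le C$ for $j<N$. Also $\rho_N\mathcal K_{N-1}\asymp\rho_N\mathcal K_N\asymp N$ and $(\rho_N\mathcal K_N/N-1)^2\le C\chi$.*

*(ii) For $2j-1\le d$, we have $\pm\mathsf R_j(\pm2)\ge c$ and $|\mathsf R_j(x_\pm)|\asymp1$. Also $|P_{N-1}(x_\pm)|\asymp|P^0_{N-1}(x_\pm)|$, and all $\nu_i$ lie in $I$.*

*(iii) For $j\in\{N-1,N\}$, the unit vector $(\hat P_i/\sqrt{\mathcal K_j})_{i<j}$, evaluated at $2\cos\vartheta$, is $CN$-Lipschitz in $\vartheta$. Consequently $\sum_i\chi(\nu_i)\le C$.*

*Proof.* (i) For the head $\zeta=0$, use (A.4) and sum the square of (A.3). The relative error in $\mathcal K_N$ is $O(\log(2+N\sin\vartheta)/(1+N\sin\vartheta))$. For other heads, the three-term recurrence gives
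$$\rho_N^{1/2}|\hat P_j-\hat P_j^0|\le\sum_{i\le2j}C^{2j-i+1}|\zeta_i|.$$
For large $q$, these bounds add up to $O(\delta_0)$ over $j<N$. So $\rho_N\mathcal K_j$ changes by $O(1)$.

(ii) We have $\mathsf R_{j+1}=x-b_{j+1}-a_j^2/\mathsf R_j$. Since every $\mathsf R_j^0(2)$ is positive, this forces $\mathsf R_j^0(2)\ge(a_j^0)^2/4$. Next, $|\mathsf R_j^0(x_+)|\ge\mathsf R_j^0(2)$, because $1/\mathsf R_j^0$ is the Cauchy transform of a probability measure on $I$. The recursion gives the upper bound, and the left endpoint is symmetric. At these four points, induction gives $|\mathsf R_j-\mathsf R_j^0|\le\sum_{i<2j}C^{2j-i}|\zeta_i|$, with total $O(\delta_0)$. The signs at $\pm2$ show that $2\pm J_{N-1}$ are positive definite.

(iii) Fix a large even integer $A\ge2/\beta$. Put $N_1=\lfloor N/(2A)\rfloor$ and
$$\mathcal J(\vartheta)=\Big(\frac{\sin(N_1\vartheta/2)}{N_1\sin(\vartheta/2)}\Big)^{2A}.$$
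The ratio of the values of $\rho_N$ at angles $\vartheta$ and $\vartheta_0$ is at most $C(1+N|\vartheta-\vartheta_0|)^{C}$. For large $A$, part (i) therefore bounds the trigonometric polynomial $\mathcal J(\vartheta-\vartheta_0)(\hat P_i(2\cos\vartheta))_{i<j}$ by a constant times its norm at $\vartheta_0$. Bernstein's inequality at $\vartheta_0$ proves the Lipschitz bound.

For $j=N-1$, the unit vectors at distinct $\nu_i$ are orthogonal. So the angles of the $\nu_i$ are $c/N$-separated, which gives the last claim. ∎

**Lemma D.3.** *There is a polynomial $Q\ge0$ of degree at most $N$, depending only on $F_0$ and $N$, such that $\int Q\,dF=1+O(1/N)$ and $|\log(\rho_NQ)|\le C\chi$ on $I$. On $[-X,X]$,*
$$-\log(\rho_NQ)\le V_1:=C\chi+C\,\mathbb I\{|x|>2\}-A\log\big(1+N^2(|x|-2)_+\big).$$

*Proof.* Let $\varphi(\vartheta)=\rho_N(2\cos\vartheta)^{-1/2}$ and $Q_0=\varphi*\mathcal J/\int\mathcal J$. We have $|\varphi''|\le C\varphi/(N^{-1}+|\sin\vartheta|)^2$, and $\mathcal J$ is even. With the ratio bound above, Taylor's formula gives $Q_0\asymp\varphi$ and $|Q_0/\varphi-1|\le C\chi$. Set
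$$Q=Q_0^2+\frac{\mathcal J(\vartheta)}{\rho_N(2)}+\frac{\mathcal J(\pi-\vartheta)}{\rho_N(-2)}.$$
This is a sum of squares of polynomials in $x$. On $I$, the last two terms are $O(\chi/\rho_N)$.

The polynomial $\mathcal J^{1/A}$ has all its zeros in $I$. At $x=2$ it has value $1$ and slope $(N_1^2-1)/12$. By convexity it is at least $1+cN^2(x-2)$ for $x>2$. The same argument applies for $x<-2$, and this gives the bound outside $I$.

Finally, $\rho/\rho_N=1+O(\chi)$ and $\int\chi\,d\omega=O(1/N)$, so $\int Q\,dF_0=1+O(1/N)$. The difference $\int Q\,d(F-F_0)$ is exponentially small. Indeed $|\eta_j|\le Cq^{j-d}$ for $j\le N$, and the Chebyshev coefficients of $Q$ are at most $N^C$. ∎

Define $V=\log(\lambda c_\beta p_\mu\rho_*^\beta)+U$ and $\alpha_k=Kw_kQ(\mu_k)$, and put
$$W_N=N^\gamma e^{N\int Vd\omega}\prod_\pm|P_{N-1}^0(x_\pm)|^{\beta\kappa_\pm},\qquad\Upsilon(t,u)=e^{V(t)+\beta V_1(t)}\prod_\pm(|t-x_\pm|+u)^{\beta\kappa_\pm}.$$
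Here $\gamma=0$ for $\mathrm{RGM}_2$, $\gamma=-5/2$ for $\mathrm{RGM}_1$ under B2(a), and $\gamma=-1/2$ otherwise.

**Lemma D.4.** *For almost every tail with $F\in\mathcal M_X$,*
$$W\le Ce^{Cm^2/K}\,W_N\prod_j\Upsilon(t_j,u_j)\prod_k(\alpha_ke^{1-\alpha_k})^\beta.$$

*Proof.* Deleting row and column $N$ shows that the atoms interlace the points $\{\nu_i\}\cup\{t_j\}$, strictly for almost every tail. So for a function $\varphi$ on $[-X,X]$,
$$\Big|\sum_k\varphi(\mu_k)-\sum_i\varphi(\nu_i)-\sum_j\varphi(t_j)\Big|\le\sup|\varphi|+\mathrm{TV}(\varphi).\tag{D.6}$$
By the trace-norm bound, the ordered $\nu_i$ are within total distance $C$ of the free eigenvalues $2\cos(i\pi/N)$. The logarithmic potential $\mathfrak g(x)=\int\log|x-x'|\,\omega(dx')$ vanishes on $I$, so $V$ is Lipschitz on $I$ and has bounded variation on $[-X,X]$. It follows that
$$\sum_kV(\mu_k)=N\!\int V\,d\omega+\sum_jV(t_j)+O(1),\qquad\sum_kV_1(\mu_k)\le C+\sum_jV_1(t_j).\tag{D.7}$$
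For the logarithmic term of $V_1$, we used that every half-line contains at least as many atoms as points $t_j$.

The characteristic polynomial of $J$ is
$$\prod_k(x-\mu_k)=P_{N-1}(x)\,G(x)\prod_j(x-t_j),\qquad G(x)=\mathsf R_N(x)-\sum_j\frac{u_j}{x-t_j}.\tag{D.8}$$
By Lemma D.2(ii), $|G(x_\pm)|\le C\prod_j(1+u_j/|t_j-x_\pm|)$. Hence
$$\prod_k|\mu_k-x_\pm|\le C|P_{N-1}^0(x_\pm)|\prod_j(|t_j-x_\pm|+u_j).$$
By Lemma D.3, $\sum_k\alpha_k=K+O(K/N)$, and so $\prod_k\alpha_k=e^{O(K/N)}\prod_k\alpha_ke^{1-\alpha_k}$. Note that $K/N\le C(1+m^2/K)$. In view of (D.2), it remains to prove
$$K^{-1/2}\bar h_K\le CN^\gamma\exp\Big(\sum_kU(\mu_k)+Cm^2/K\Big).\tag{D.9}$$
By Theorem 1, it suffices to treat B2(a).

*The minimum.* The block of $J$ on the sites in $[N/4,N/2]$ is within $O(N^{-2})$ of the free matrix in operator norm. By interlacing, the three largest $\nu_i$ exceed $2-C/N^2$. Two atoms lie between them, so $h_K\le C/N^2$.

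*The product.* Let $\varsigma=\sum_k\delta_{\mu_k}-K\omega$, with distribution function $\varsigma(x)$. The counting functions of the $\nu_i$ and of the free eigenvalues differ by at most $N$ pointwise and by at most $C$ in $L^1$. Hence $\int\varsigma(x)^2dx\le C(N+m^2)$.

The mixed derivative of $\log(g_0+|x-x'|)$ is a bounded function plus a multiple of $\delta(x-x')$. The integral of this kernel against $\varsigma\otimes\varsigma$ is therefore $O(N+m^2)$. Expanding around $K\omega$ gives
$$\log h_K=\sum_kU(\mu_k)+\frac1K\log|\Delta(\mu)|-\sum_k\mathfrak g(\mu_k)+O(1+m^2/K).\tag{D.10}$$
Finally, $|T_i|\le2e^{i\mathfrak g}$. Hadamard's inequality for $\det(T_i(\mu_k))_{i<K}$ gives $|\Delta(\mu)|^{1/K}\le2\sqrt K\,e^{\sum\mathfrak g(\mu_k)}$. This proves (D.9). ∎

The next lemma supplies the cutoff in the integral $\int du/u$.

**Lemma D.5.** *Fix $v$, couplings $u_1>\dots>u_m$ and, for even $d$, $b_N$. Put $\epsilon_j=(Kmu_j)^{1/3}$. There is a constant $\epsilon_*>0$ with the following property. If $\epsilon_j\le\epsilon_*$, there is a set $\mathcal E_j$ of length at most $C\epsilon_j$, determined by $t_1,\dots,t_{j-1}$, such that for $t_j\notin\mathcal E_j$ the atom nearest to $t_j$ lies within $1/N$ of it and has weight at most $4\epsilon_j/K$.*

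*Proof.* Write $\epsilon=\epsilon_j$. Let $J'$ be the matrix formed from the first $j-1$ pairs and the head that Lemma D.1 assigns to them and $v$. Put $\mathcal G=(t-J')^{-1}$. Let $\mathcal E_j$ be the set of $t$ at which one of the following fails:
$$\|\mathcal G\|\le K/\epsilon,\qquad|\mathcal G_{ab}|\le1/\epsilon,\qquad\|\mathcal G\mathbf e_a\|^2\le K/\epsilon^2\qquad(a,b\in\{1,N\}).$$
The first condition fails on a set of length at most $2\epsilon$. The second fails on length $O(\epsilon)$, by Boole's identity and polarization. Where the first holds, $\|\mathcal G\mathbf e_a\|^2$ has integral at most $2K/\epsilon$. Markov's inequality handles the third condition.

Let $t_j\notin\mathcal E_j$. By the resolvent identity, perturbing $t_j-J'$ by a matrix of norm at most $\epsilon/(2K)$ keeps these four resolvent entries below $2/\epsilon$ in modulus. By Lemma D.1(iii), the corresponding block of $J$ is $J'+E$, with $\|E\|\le Cmu_j=C\epsilon^3/K$. The other sites are attached to site $N$ by a vector of squared norm at most $mu_j$.

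Consider the vector that equals $\sqrt{u_j}\,(t_j-J'-E)^{-1}\mathbf e_N$ on this block, $1$ at the site of $t_j$, and $0$ elsewhere. Its image under $J-t_j$ has norm at most $2mu_j/\epsilon$. So the nearest atom $\mu$ satisfies $|\mu-t_j|\le2\epsilon^2/K$. For small $\epsilon_*$, the resolvent bound therefore also holds at $\mu$. The eigenvalue equation on the block bounds the weight of $\mu$ by
$$mu_j\,\big|(\mu-J'-E)^{-1}_{1N}\big|^2\le4\epsilon/K.\qquad∎$$

For odd $d$, call a tail *regular* if
$$m\le\ell^2,\qquad|t_j|\le2-\ell^{-1},\qquad\ell^{20}/N\le u_j\le\ell^{-20},\qquad|t_i-t_j|\ge\ell^{-3}\ \ (i\ne j).$$
Write $\Upsilon_0=\lambda c_\beta\rho^\beta p_\mu e^U$, so that $\int_I\Upsilon_0=\theta$.

**Lemma D.6.** *For a regular tail, all atoms lie in $I$, and $W\ge cW_N\prod_j\Upsilon_0(t_j)$.*

*Proof.* The sum in the definition of $G$ is $o(1)$ at $\pm2$ and at $x_\pm$. By Lemma D.2(ii), $\pm G(\pm2)>0$ and $|G(x_\pm)|\ge c$. The first fact places all atoms in $I$.

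The unit eigenvector of $\mu_k$ has squared norm
$$\varpi_k=1-w_k\mathcal K_N(\mu_k)=w_k\hat P_{N-1}(\mu_k)^2\sum_j\frac{u_j}{(\mu_k-t_j)^2}$$
on the $m$ attached sites, and $\sum_k\varpi_k=m$. At most one $t_j$ is closer than $\ell^{-3}/2$ to $\mu_k$. The other terms of $\sum_ju_j/(\mu_k-t_j)$ have total modulus $o(1)$. The equation $G(\mu_k)=0$, multiplied by $\hat P_{N-1}$, and Lemma D.2(i) then give
$$\big|\hat P_{N-1}(\mu_k)\,u_j/(\mu_k-t_j)\big|\le C\rho_N(\mu_k)^{-1/2}\quad\text{for every }j.$$
Since $w_k\le1/\mathcal K_N(\mu_k)$, we get $\varpi_k\le CN^{-1}\sum_j1/u_j\le C\ell^{-18}$.

Now $\alpha_k=(1-\varpi_k)KQ(\mu_k)/\mathcal K_N(\mu_k)\asymp1$. By Lemmas D.2 and D.3 and (D.6),
$$\sum_k(\alpha_k-1)^2\le C\sum_k\big(\varpi_k^2+m^2/N^2+\chi(\mu_k)\big)\le C.$$
As $\sum_k(\alpha_k-1)=O(1)$, it follows that $\prod_k\alpha_k\ge c$. Hence $\prod_kKw_k\ge c\prod_k\rho_N(\mu_k)$. By (D.2), (D.7) and (D.8), it remains to reverse (D.9) up to a constant.

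Distinct eigenvectors are orthogonal, and each has $\varpi_k=o(1)$. Lemma D.2(iii) therefore separates the angles of the atoms by $c/N$. This gives $h_K\ge c/N^2$ for the minimum.

For the product, (A.1) gives
$$\Delta(\mu)^2\prod_kw_k=\Delta(t)^2\prod_ju_j\prod_{k<N}a_k^{2(K-k)}\ge e^{-CK}.$$
Since $\prod_kw_k\le K^{-K}$, we have $|\Delta(\mu)|^{1/K}\ge c\sqrt K$. Now apply (D.10), with $\mathfrak g(\mu_k)=0$. ∎

### Proof of Proposition 1

Put
$$\Xi_d=\lambda^{-N}W_N\Big/\prod_{j\le d}\prod_{k<j/2}(a_k^0)^2.$$
This does not depend on $\lambda$ or $X$. Replacing $N$ by $N+1$ in $x_\pm$ changes each linear factor of $|P^0_{N-1}(x_\pm)|$ by a factor $1+O(1/N)$. With Lemma D.2(ii), this gives $\Xi_{d+1}\asymp\Xi_d$.

By (D.1) and Lemma D.1, the density is comparable to $\Xi_d\lambda^{d/2}$ times
$$\mathcal I=\sum_{m\ge0}\frac1{m!}\int\frac W{W_N}\,\mathbb I\{F\in\mathcal M_X\}\prod_j\frac{dt_j\,du_j}{u_j}.$$
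The integral is over admissible tails. For even $d$ it includes an integration over $|b_N|\le X$.

**Lower bound.** The measure $\Upsilon_0(t)\,dt\,du/u$ on $\{|t|\le2-\ell^{-1},\ \ell^{20}/N\le u\le\ell^{-20}\}$ has mass $\theta\ell-O(\log\ell)$. A Poisson process with this intensity is regular with probability tending to one, since its expected number of close pairs is $O(1/\ell)$. Lemma D.6 gives $\mathcal I\ge\ell^{-C}e^{\theta\ell}$.

**Upper bound.** Order the couplings decreasingly, and put $\bar Q(t)=\max_{|x-t|\le1/N}Q(x)$. Set $\Theta_j=1$ if $\epsilon_j>\epsilon_*$. Otherwise set
$$\Theta_j=\mathbb I\{t_j\in\mathcal E_j\}+\min\{1,11\epsilon_j\bar Q(t_j)\}^{\beta/2}.$$
By interlacing, each atom is nearest to at most two of the $t_j$. Since $\alpha e^{1-\alpha}\le\min(1,e\alpha)$, Lemma D.5 gives
$$\prod_k(\alpha_ke^{1-\alpha_k})^\beta\le\prod_j\Theta_j.$$

From the definition of $\Upsilon$, for $|t|\le X$ and $u\le X^2$,
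$$\Upsilon(t,u)\le\frac C{(1+N^2(|t|-2)_+)^2},\qquad\int_{-X}^X\Upsilon(t,u)\,dt\le\theta+C(u+1/N)^c.$$
We also have $\log_+\bar Q(t)\le C\log(C/(2-|t|))$ for $|t|\le2-2/N$. Elsewhere on $[-X,X]$ it is at most $CN$, because $Q$ has degree at most $N$ and is at most $N^C$ on $I$. Hence
$$\int_{-X}^X\sup_u\Upsilon(t,u)\,\big(1+\log_+\bar Q(t)\big)\,dt\le C.\tag{D.11}$$

Integrate $\prod_j\Upsilon(t_j,u_j)\Theta_j$ over $t_m$, then over $t_{m-1}$, and so on. Each integration is bounded by one and the same function of $u_j$, whatever the earlier positions are. We now integrate this function against $du/u$.

The range $\epsilon\le\epsilon_*$ contributes $O(1)$, by (D.11) and the bound on the length of $\mathcal E_j$. The range $\epsilon_*^3/(Km)<u\le X^2$ contributes at most $(\theta+CN^{-c})\log(Km)+C$. Since $K\le N(m+1)$, the total is at most $\theta\ell+C\log(m+2)$. Lemma D.4 now gives
$$\mathcal I\le C\sum_{m\ge0}e^{Cm^2/(N+m)}\frac{(\theta\ell+C\log(m+2))^m}{m!}.$$
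The terms with $m\le\ell^2$ add up to at most $\ell^Ce^{\theta\ell}$. Each remaining term is at most $(C(\ell+\log m)/m)^m\le2^{-m}$. ∎

### Proof of Lemma 2

Put $S_j=\sqrt n\,s_j$. By Lemma 1, for each fixed $R$ and all large $j$,
$$S_i\ge R^{j-i}S_j\quad\text{for all }i<j.\tag{D.12}$$
Next, $\int e_0=1/s_0$ and $\int e_j=\langle e_j,f_0\rangle=O(s_j)$. Integrating (3.2) gives
$$|S_0v_0|\le C\sum_{j\ge1}s_j|S_jv_j|.\tag{D.13}$$
Also $n\chi^2(f_F\|f_0)=\sum_jS_j^2v_j^2$.

If this sum is at most $1$, then $\|v\|_{L-1}=o(1)$ by (D.12). Lemma D.1(i) gives $K\ge L/2$.

Conversely, take the odd $d\in\{L+1,L+2\}$, the empty tail, and $v_1=\dots=v_d=0$. The resulting measure has at most $(L+3)/2$ atoms, all in $I$ by Lemma D.2(ii). By Lemma D.1(i), (D.12) and (D.13), it has $n\chi^2=o(1)$. ∎

## E Proofs for the Posterior of $K$

### Preliminary lemmas for Theorem 2

Let $j_n=\lceil\sqrt{\log n}/\log\log n\rceil$. Let $d_0$ be the even member of $\{L-j_n-1,L-j_n\}$, and put $d_1=L-2j_n$. Since $\sqrt L=o(\sqrt{\log n})$, Lemma 1(i) gives
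$$\log S_{d_0}\sim\tfrac12\sqrt{\log n},\qquad\prod_{d_1<j\le L}S_j\le e^{CL}.\tag{E.1}$$
Let $Y_n$ be a large constant multiple of $\sqrt{\log n}$. Fix $X\ge4q$. Write $F=(1-\varepsilon)F_{\rm in}+\varepsilon F_{\rm out}$, where $\varepsilon=F(|x|>X)$ and $F_{\rm in}\in\mathcal M_X$.

**Lemma E.1.** *Let $F\in\mathcal H_n$ be finitely supported, and let $F'$ be its restriction to $[-Y_n,Y_n]$. Uniformly in $F$,*
$$\Big|\int T_j\,d(F'-F_0)\Big|\le\frac{e^{C\sqrt L}}{S_j}\quad(j\le L),\qquad\varepsilon\le C(X/2)^{-d_0},\qquad\|v(F_{\rm in})\|_{d_1}\to0.$$

*Proof.* The mass of $F$ beyond $\pm Y_n$ is at most twice that of $f_F$, which is $O((\log n)^4/n)$. So $H:=\|\sqrt{f_{F'}}-\sqrt{f_0}\|_2\le C(\log n)^2/\sqrt n$. The moment difference equals $\int\tilde T_j(f_{F'}-f_0)$, whose modulus is at most
$$2H\|\tilde T_j\|_{L^2(f_0)}+\int|\tilde T_j|\big(\sqrt{f_{F'}}-\sqrt{f_0}\big)^2.$$
Use (C.3) for the first term. For the second, use $|\tilde T_j(y)|\le(|y|+C\sqrt j+2)^j$ and split the integral at $|y|=2Y_n$. This bounds it by $(H^2+1/n)(CY_n)^j\le n^{-1+o(1)}/s_j$, and proves the first claim.

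By (E.1) and (D.12), the moment difference is at most $X^{j-d_0}$ for $j\le d_0$. Since $T_{d_0}\ge-2$, we get $\int_{|x|>X}T_{d_0}\,dF'\le5$. Therefore
$$\int_{|x|>X}|T_j|\,dF'\le10(X/2)^{j-d_0}\qquad(j\le d_0).$$
Taking $j=0$ bounds $\varepsilon$. It also follows that $|\eta_j(F_{\rm in})|\le C(X/2)^{j-d_0}$. Hence $\|\eta(F_{\rm in})\|_{d_1}\to0$, and (D.4) gives the last claim. ∎

Put $\xi_j=n^{-1/2}\sum_i\{e_j(y_i)/f_0(y_i)-\int e_j\}$, so that $\mathbb E_0\xi_j^2\le1$.

**Lemma E.2.** *Uniformly over $F\in\mathcal M_X\cap\mathcal H_n$,*
$$\log\mathcal L_n(F)=\sum_{j\ge0}\big(\xi_jS_jv_j-\tfrac12S_j^2v_j^2\big)+o_{\mathbb P_0}(1).$$

*Proof.* Cauchy's estimate on $|z|=\sqrt L$ gives, for all $j$,
$$\sup_{|y|\le Y_n}|\psi_j(y)|/f_0(y)\le n^{o(1)}L^{-j/2}.\tag{E.2}$$
By Lemma E.1, $|\eta_j|\le n^{-1/2+o(1)}L^{j/2}$ for $j\le L$. For $j>L$ we have $|\eta_j|\le4X^j$, and $L^{L/2}=n^{1/2+o(1)}$. So on $|y|\le Y_n$, the terms of
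$$D_F:=f_F/f_0-1=\sum_j\eta_j\psi_j/f_0$$
have bounds that do not depend on $F$ and add up to $n^{-1/2+o(1)}$.

With probability tending to one, all $|y_i|\le Y_n$. Then $\sum_i|D_F(y_i)|^3=o(1)$. Let $\bar D_F=D_F\,\mathbb I\{|y|\le Y_n\}$. Expanding the square and bounding each centered sum by its standard deviation gives
$$\mathbb E_0\sup_F\Big|\sum_i\bar D_F(y_i)^2-n\mathbb E_0\bar D_F^2\Big|\le\sqrt n\cdot n^{-1+o(1)}.$$
Since $|D_F|\le e^{C(1+|y|)}$, the truncation changes $n\mathbb E_0D_F^2$ by $o(1)$. Taylor's formula and (3.2) finish the proof. ∎

**Lemma E.3.** *For any $C_*$ and $\epsilon>0$, there is $X\ge4q$ such that, for large $n$ and with probability at least $1-\epsilon$,*
$$\int_{\mathcal H_n\setminus\mathcal M_X}\mathcal L_n\,d\tilde\Pi_\lambda\le e^{-C_*L}\prod_{j=1}^LS_j^{-1}.$$

*Proof.* The coefficient of $\psi_i$ in $e_j$ is $\int\tilde T_ie_j$, whose modulus is at most $\|\tilde T_i\|_{L^2(f_0)}$. By (C.3) and (E.2), the vector
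$$\boldsymbol\varphi=(e_j/f_0)_{1\le j\le d_1}\,\mathbb I\{|y|\le Y_n\}$$
has Euclidean norm at most $n^{o(1)}$. Consider the event
$$\Omega_n=\Big\{\Big|n^{-1/2}\sum_i(\boldsymbol\varphi(y_i)-\mathbb E_0\boldsymbol\varphi)\Big|^2\le2L/\epsilon\Big\},$$
which has $\mathbb P_0$-probability at least $1-\epsilon/2$.

Let $F\in\mathcal H_n$ and $\mathbf m_F=\sqrt n\int\boldsymbol\varphi\,(f_F-f_0)$. Every unit projection of $\boldsymbol\varphi$ has second moment at most $3$ under $f_F$, and $|\mathbf m_F|\le3(\log n)^2$. Bernstein's inequality in the direction of $\mathbf m_F$ gives
$$\mathbb E_0[\mathbb I_{\Omega_n}\mathcal L_n(F)]=\mathbb P_F(\Omega_n)\le e^{CL-c|\mathbf m_F|^2}.$$
By Bessel's inequality, $\mathbf m_F$ is within $o(1)$ of $(1-\varepsilon)(S_jv_j(F_{\rm in}))_{j\le d_1}$ plus a vector that depends only on $(\varepsilon,F_{\rm out})$.

By Theorem 1, $\tilde\Pi_\lambda$ is dominated by an unnormalized $\mathrm{RGM}_0$ prior with parameter $C\lambda$. Under that prior, condition on $k\ge1$ inner and $l\ge1$ outer atoms. Then $F_{\rm in}$, $F_{\rm out}$ and $\varepsilon\sim\mathrm{Beta}(l\beta,k\beta)$ are independent. On $(0,1/2)$, the beta density is at most $C^{k+l}\varepsilon^{\beta-1}$. So the prior is dominated by the product of three measures:

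- an unnormalized $\mathrm{RGM}_0$ prior on $\mathcal M_X$ for $F_{\rm in}$;
- the measure $\varepsilon^{\beta-1}d\varepsilon$;
- a measure of bounded mass for $F_{\rm out}$.

Integrate first over $F_{\rm in}$, using Lemma E.1 and Proposition 1 at level $d_1$. Then integrate over $\varepsilon\le C(X/2)^{-d_0}$ and over $F_{\rm out}$. With (E.1), this gives
$$\mathbb E_0\Big[\mathbb I_{\Omega_n}\int_{\mathcal H_n\setminus\mathcal M_X}\mathcal L_n\,d\tilde\Pi_\lambda\Big]\le e^{C_1L}(X/2)^{-\beta d_0}\prod_{j=1}^LS_j^{-1}$$
for large $n$. The constant $C_1$ does not depend on $X$, because $\Xi_d$ does not. Take $X$ large and apply Markov's inequality. ∎

### Proof of Theorem 2

Put
$$\mathcal Z_n(\lambda)=\int\mathcal L_n\,d\tilde\Pi_\lambda,\qquad\mathcal V_n=\prod_{j=1}^L\frac{\sqrt{2\pi}\,e^{\xi_j^2/2}}{S_j}.$$
We show that, with probability arbitrarily close to one and uniformly for $\lambda$ in a compact set,
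$$(\log L)^{-C}\le\frac{\mathcal Z_n(\lambda)}{\mathcal V_n\,\Xi_L\,\lambda^{L/2}L^{\theta}}\le(\log L)^C.\tag{E.3}$$
This suffices. Indeed, the posterior mean of $z^K$ is $\mathcal Z_n(z\lambda)/\mathcal Z_n(\lambda)$, and $\theta$ is linear in $\lambda$. Moreover $L/2=k_n+O(1)$ and $\log L=\ell_n+O(\log\ell_n)$.

For a large constant $M$, we work on the event where (A.5) holds, the error in Lemma E.2 is at most $1$, and
$$|\xi_j|\le M(1+\min\{j,|j-L|\})\quad\text{for all }j.$$
By Chebyshev's inequality, this event has probability at least $1-C/M^2-o(1)$.

**Lower bound.** Let $d\in\{L,L+1\}$ be odd. Restrict the integral to those $F\in\mathcal M_X$ with
$$|S_jv_j-\xi_j|\le\min(j,L-j)\quad(1\le j<L),\qquad|v_j|\le\frac{\delta}{4q\max(1,S_j)}\quad(L\le j\le d).$$
By (D.12), $\|v\|_d\le\delta$ on this box. By Lemma D.1(i), (D.12) and (D.13), the terms with $j=0$ or $j\ge L$ in Lemma E.2 add up to $O(1)$. Also $n\chi^2(f_F\|f_0)\le CL^3$, so $F\in\mathcal H_n$.

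Apply Proposition 1 and integrate over the box. Since $\prod_{k\ge1}\mathbb P(|Z|\le k)^2>0$ for $Z\sim\mathrm N(0,1)$, we obtain the lower bound in (E.3).

In particular, $\mathcal Z_n\ge e^{-C_2L}\prod_{j=1}^LS_j^{-1}$ for large $n$, with $C_2$ independent of $X$. By (A.5), the complement of $\mathcal H_n$ contributes $o(\mathcal Z_n)$. Choose $X$ by Lemma E.3, with $C_*=C_2+1$ and the largest $\lambda$ under consideration. Outside an event of arbitrarily small probability, $\mathcal H_n\setminus\mathcal M_X$ also contributes $o(\mathcal Z_n)$.

**Upper bound.** For $F\in\mathcal M_X\cap\mathcal H_n$, let $d=d(F)$ be the largest $d\le L$ with $\|v\|_d\le\delta$. Lemma E.1 gives $d\ge d_1$. By Lemmas E.2 and D.1(i),
$$\log\mathcal L_n(F)\le CX^{L-d}+\frac12\sum_{j=1}^L\xi_j^2-\frac12\sum_{j=1}^{\min(d+1,L)}(S_jv_j-\xi_j)^2.$$
On $\{d(F)=L\}$, Proposition 1 and a Gaussian integration give the upper bound in (E.3).

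Suppose $d<L$. Since $\|v\|_{d+1}>\delta$, some $j\le d+1$ has $|v_j|\ge\frac\delta2(2q)^{j-d-1}$. By (D.12) and the bound on $\xi_j$,
$$(S_jv_j-\xi_j)^2\ge c\,4^{d+1-j}S_{d+1}^2-C.$$
Apply Proposition 1 at level $d$, integrate over $v_1,\dots,v_d$, and sum over the possible $j$. Relative to the bound for $d=L$, the contribution of $\{d(F)=d\}$ is at most
$$(CS_{d+1})^{L-d}\exp\big(CX^{L-d}-cS_{d+1}^2\big).$$
By (D.12), $S_{d+1}\ge X^{L-d-1}$. So this quantity is at most $C\exp(-cS_{d+1}^2/2)$, and its sum over $d<L$ is bounded. This proves (E.3). ∎

### Proof of Corollary 1

Markov's inequality with $\log z=\pm\sqrt{\log\ell_n/\ell_n}$ gives the first statement. With $z=x/\theta$, it gives the upper bounds on both tails.

For the lower bound when $x>\theta$, take $z=(x+\epsilon)/\theta$. Tilting the posterior by $z^K$ gives the posterior with parameter $z\lambda$. By the first statement, the tilted posterior concentrates on $x\ell_n\le K-k_n\le(x+2\epsilon)\ell_n$. Undoing the tilt, the original posterior gives this event probability at least
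$$\exp\big\{\big[\theta(z-1)-(x+2\epsilon)\log z+o_{\mathbb P_0}(1)\big]\ell_n\big\}.$$
Let $\epsilon\downarrow0$. The case $x<\theta$ is symmetric. ∎

### Proof of Corollary 2

Part (i) is immediate from (3.1). Since $\mathfrak g=0$ on $I$, under B2(a) we have, for $x\in I$,
$$\tfrac12\log g_0-\log(g_0+4)\le U(x)\le\tfrac12\log(g_0+4)-\log g_0.$$
This gives (ii).

Under B2(b), these bounds on $\theta_2/\theta_0$ are multiplied by $e^{\mathfrak f}$. The inequality $g(x)\le x/g_0$ and Mehta's integral give
$$Z_K\le\Big(\frac\tau{g_0}\Big)^{(K-1)/2}\prod_{j=1}^K\frac{\Gamma(1+j/(2K))}{\Gamma(1+1/(2K))}\le C\Big(\frac\tau{g_0}\Big)^{(K-1)/2}.$$
So $e^{\mathfrak f}\ge\sqrt{g_0/\tau}$, which proves the lower bound in (iii).

Finally, taking $\pi=p_\mu$ in the definition of $\mathfrak f$ shows that $\mathfrak f\to0$ as $\tau\to\infty$. Since $\sqrt{g_0+4}/g_0<1$ for $g_0\ge3$, the last assertion follows. ∎
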